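# A cube-root law for representation learning in Bayesian ReLU networks with arbitrary skip connections

Claude

*Autonomous unpublished manuscript*

## Abstract

In deep linear Bayesian networks, the leading correction to the hidden layer kernels grows with the depth-to-width ratio $L/n$. This ratio is often used to gauge representation learning in nonlinear networks as well. We study fully-connected ReLU networks with unit-norm inputs, Gaussian priors, and arbitrary forward skip connections, each with its own weight matrix. We prove a non-perturbative bound, with constants independent of the architecture, on how far a hidden kernel can depart from rotation invariance. For $L\le n$, at fixed positive temperature and fixed output and label scales, an order-one departure requires at least of order $n/L^{1/3}$ scalar labels. The exponent is sharp: for $C\le L\le n/C$, weak connections from the input to every layer attain it on a task with two inputs and many outputs. A bias-free network without skip connections needs at least of order $n$ labels. For leaky ReLU activations we obtain matching bounds that interpolate between the cube-root and linear laws.

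## 1 Introduction

An infinitely wide Bayesian neural network (BNN) is a Gaussian process (GP) whose kernel is fixed before any data arrive [2, 3]. For fully-connected networks with inputs on a sphere, this kernel depends only on $x\cdot x'$. It cannot favor one direction or one group of examples over another. To represent such structure, a network must break the rotation symmetry of its kernel.

Zavatone-Veth, Canatar, Ruben and Pehlevan [1] showed how this begins at finite width. In a deep linear network, the mean kernel of layer $\ell$ moves toward the Gram matrix of the labels by an amount proportional to $\sum_{j\le\ell}1/n_j$. The same sum governs perturbation theory for nonlinear networks at criticality [4–6], which suggests that depth can compensate for width. Their paper left open the behavior of deep nonlinear networks, the dependence on skip connections, and limits in which depth and data grow with width.

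We address these questions together for ReLU and leaky ReLU networks, with unit-norm inputs and independently weighted skip connections. Our contributions are as follows:

- We bound the departure of every hidden kernel from rotation invariance, for all widths, prior variances, skip patterns and datasets, at any positive temperature (Theorem 1). For ReLU, the role of $\sum_j n_j^{-1}$ is taken by $(\sum_j n_j^{-3})^{1/3}$, which is $L^{1/3}/n$ at equal widths.
- For a fixed dataset, temperature and output scale, we deduce that every such ReLU network with $L\ll n^3$ predicts like a mixture of GPs with dot-product kernels (Corollary 1). This includes the regime $L\propto n$.
- We show that the bound is sharp at equal widths with $C\le L\le n/C$, for every leak (Theorem 3). In this range, skip connections lower the number of labels that a ReLU network needs by a factor $L^{1/3}$ (Theorems 2 and 3). In linear networks they can only weaken the leading correction (Proposition 1).

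## 2 Preliminaries

The letters $c,C$ denote positive absolute constants, which may change between lines. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. We write $\mathbb E,\mathbb P$ for the prior and $\langle\cdot\rangle$ for posterior averages.

### 2.1 Bayesian networks with skip connections

Inputs lie on the unit sphere of $\mathbb R^{n_0}$. There are $L$ hidden layers of widths $n_1,\dots,n_L$, and an output layer $d=L+1$ of width $n_d$. For a slope $s\in[0,1]$, let

$$\phi(h)=\sqrt{\tfrac{2}{1+s^2}}\,\max(h,sh),\qquad \eta=\frac{(1-s)^2}{1+s^2}\in[0,1].$$

Thus $\eta=1$ for ReLU and $\eta=0$ for a linear network. Starting from $\psi^{(-1)}=1$, which supplies biases, and $\psi^{(0)}=x$, define

$$h^{(\ell)}=\sum_{j=-1}^{\ell-1}\sigma_{\ell j}W^{(\ell,j)}\psi^{(j)},\qquad \psi^{(\ell)}=\frac{\phi(h^{(\ell)})}{\sqrt{n_\ell}},\qquad f=h^{(d)}.\tag{1}$$

All weights are independent standard Gaussians under the prior. The scales $\sigma_{\ell j}\ge0$ are arbitrary, provided that each layer receives some input. This is the skip architecture of [1, Appendix E], with a nonlinearity and biases added.

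The hidden kernels are $K^{(\ell)}(x,x')=\psi^{(\ell)}(x)\cdot\psi^{(\ell)}(x')$. Given the earlier layers, the coordinates of $h^{(\ell)}$ are independent GPs with covariance $H^{(\ell)}=\sum_j\sigma_{\ell j}^2K^{(j)}$. Put $m_\ell^2=\mathbb EH^{(\ell)}(x,x)$ and $m_{-1}=m_0=1$. The numbers

$$P_{\ell j}=\sigma_{\ell j}^2m_j^2/m_\ell^2$$

sum to one over $j$. They define a *backward walk* on the layers, which stops at the input or the bias.

The dataset $\mathcal D$ has $p$ examples and label matrix $Y\in\mathbb R^{p\times n_d}$, with $G_{yy}=YY^\top/n_d$. The likelihood is $\exp(-\frac\beta2\sum_\mu\|f(x_\mu)-y_\mu\|^2)$, where $0<\beta<\infty$. The data enter our bound through

$$\mathcal N=\tfrac12\,p\,n_d\log(1+\beta m_d^2)+\tfrac12\beta\|Y\|^2.\tag{2}$$

At fixed temperature, output scale and label scale, $\mathcal N$ is proportional to the number $pn_d$ of scalar labels.

### 2.2 Departure from rotation invariance

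Call four inputs *matched* if $x_1\cdot x_2=x_3\cdot x_4$. They need not be distinct or belong to the training set. For the $4\times4$ matrix $K$ of a kernel on matched inputs, define the *anisotropy*

$$\mathcal A(K)=\frac{\max\big\{|K_{12}-K_{34}|,\ \max_{i,j}|K_{ii}-K_{jj}|\big\}}{\operatorname{tr}K}\in[0,1],\tag{3}$$

with $\mathcal A(0)=0$. A kernel is a function of $x\cdot x'$ exactly when its anisotropy vanishes on all matched inputs. Multiplying the kernel by a positive constant does not change $\mathcal A$.

## 3 A non-perturbative bound for arbitrary skip connections

### 3.1 Concentration of the hidden kernels

Consider the paths that the backward walk from layer $\ell$ can take. With sums running over the hidden layers on a path, including $\ell$, set

$$\Lambda_\ell=\max_{\text{paths}}\sum_j\frac1{n_j},\qquad \varepsilon_\ell=\min\Big\{\Lambda_\ell,\ \eta^{-2/3}\max_{\text{paths}}\Big(\sum_j\frac1{n_j^3}\Big)^{1/3}\Big\}.\tag{4}$$

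Write $\Lambda=\max_\ell\Lambda_\ell$ and $\varepsilon=\max_\ell\varepsilon_\ell$. At equal widths $n$ we have $\varepsilon\le L_{\rm eff}/n$, where

$$L_{\rm eff}=\min\{L,\ \eta^{-2/3}L^{1/3}\}.\tag{5}$$

**Theorem 1.** *For every network (1), dataset, hidden layer $\ell$, set of matched inputs and $t\in(0,1]$,*

$$\mathbb P\big(\mathcal A(K^{(\ell)})>t\mid\mathcal D\big)\le C\exp\Big(\mathcal N+C\Lambda_\ell-\frac{c\,t^2}{\varepsilon_\ell}\Big).\tag{6}$$

*Moreover, every probability law $\nu$ on the weights satisfies*

$$\mathbb E_\nu\,\mathcal A(K^{(\ell)})^2\le C\varepsilon_\ell\big(1+\Lambda_\ell+\mathrm{KL}(\nu\,\|\,\mathbb P)\big).\tag{7}$$

The proof is in Appendix B. For ReLU networks of equal width with $L\le n$, the posterior anisotropy is therefore at most of order

$$\sqrt{(1+\mathcal N)\,L^{1/3}/n}.$$

Dataset size, output dimension and depth may all grow with the width. Inequality (7) shows that the restriction applies beyond exact inference: when $\Lambda_\ell$ is bounded, order-one anisotropy costs at least of order $1/\varepsilon_\ell$ nats relative to the prior.

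Only layers that feed into layer $\ell$ appear in (4). A later bottleneck thus cannot weaken the bound for layer $\ell$, in agreement with the ReLU experiments of [1].

The exponent has a simple explanation. If two inputs have representations at a small angle $\theta_j$, layer $j$ adds variance of order $\theta_j^2/n_j$ to the ratio of their norms. The nonlinearity also raises their correlation by about $\eta\theta_j^3$. A skip connection can reopen the angle, but only by diluting what has accumulated so far. This leaves an effective budget $\eta\sum_j\theta_j^3\lesssim1$, and Hölder's inequality gives $\sum_j\theta_j^2/n_j\lesssim\varepsilon$. The proof turns this accounting into a convex potential, so that all skip patterns can be handled by Jensen's inequality.

### 3.2 Large depth at a fixed dataset

Let $\bar K^{(\ell)}(x,x')$ be the average of $K^{(\ell)}(Rx,Rx')$ over Haar-distributed $R\in O(n_0)$, and define $\bar H^{(d)}$ likewise. These are random functions of $x\cdot x'$. The *symmetrized model* draws $\bar H^{(d)}$ from the prior and then draws each output from a GP with that covariance.

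**Corollary 1.** *There is a constant $C'$, depending only on $p,n_d,\beta,Y$ and $m_d$, such that for every network (1):*

*(a) At any test input, the posterior predictive laws of the noisy label under the network and under the symmetrized model are within $C'\sqrt\varepsilon$ in total variation.*

*(b) For all $x,x'$ and every hidden layer,*

$$\big|\langle K^{(\ell)}(x,x')\rangle-\langle\bar K^{(\ell)}(x,x')\rangle\big|\le C'm_\ell^2e^{C\Lambda}\varepsilon.$$

The proof is in Appendix C. For ReLU at equal widths, the error in (a) vanishes whenever $L\ll n^3$. At $L\propto n$, the mean kernels are dot-product kernels up to $O(n^{-2/3})$. The data can still select among dot-product kernels.

When $L\propto n$, we have $\varepsilon\to0$ as soon as $\eta L\to\infty$. Anisotropy can therefore survive at a fixed dataset only if $1-s=O(L^{-1/2})$. This is the scaling used for shaped activations [7]. No choice of skip connections in (1) can substitute for it.

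## 4 Learned representations in three families of architectures

### 4.1 Linear networks with skip connections

For linear networks, [1] expressed the size of the leading correction through recurrences and left their analysis open. The backward walk gives it in closed form. Let $\pi_\ell(j)$ be the probability that the walk from $\ell$ visits $j$, with $\pi_\ell(\ell)=1$.

**Proposition 1.** *Fix a dataset, the depth and the scales $\sigma_{\ell j}$ of a linear network without biases, and let all hidden widths grow proportionally to $n$. Put $[G_{xx}]_{\mu\nu}=x_\mu\cdot x_\nu$ and $\Gamma=G_{xx}+I/(\beta m_d^2)$. On the training inputs,*

$$\frac{\langle K^{(\ell)}\rangle}{m_\ell^2}=G_{xx}+n_d\Big(\sum_{j=1}^{\ell}\frac{\pi_\ell(j)\pi_d(j)}{n_j}\Big)G_{xx}\Gamma^{-1}(m_d^{-2}G_{yy}-\Gamma)\Gamma^{-1}G_{xx}+O(n^{-3/2}).$$

The proof is in Appendix C. The sum is the expected number of layers shared by two independent walks, weighted by inverse width. It is largest when there are no skip connections.

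### 4.2 ReLU networks without skip connections

In a plain ReLU network, the relative variance of $K^{(L)}(x,x)$ is $(1+5/n)^L-1$. Thus $L/n$ does describe the fluctuations of the overall scale [8]. The anisotropy behaves differently.

**Theorem 2.** *Consider a ReLU network of equal hidden widths $n$ and depth $L\le n$, without biases or skip connections. For every dataset, hidden layer, set of matched inputs and $t\in(0,1]$,*

$$\mathbb P\big(\mathcal A(K^{(\ell)})>t\mid\mathcal D\big)\le C\exp(\mathcal N-c\,t^2n).$$

This is the bound that Theorem 1 gives for a single hidden layer. The proof, in Appendix D, shows that the squared angles have a bounded sum except with probability exponentially small in $n$.

### 4.3 Networks with weak connections from the input

To attain Theorem 1, a network should spread its angle budget evenly over its depth. We take equal widths $n$ and

$$H^{(\ell)}=\Big(1-\frac1L\Big)K^{(\ell-1)}+\frac1LK^{(0)}\quad(1\le\ell\le L),\qquad H^{(d)}=K^{(L)}.\tag{8}$$

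**Theorem 3.** *There is an absolute constant $C_1$ with the following property. Let $s\in[0,1]$, $C_1\le L\le n/C_1$ and $n_d\ge2$, and let the training inputs be two orthogonal unit vectors $x_1,x_2$. Then there are labels with $\operatorname{tr}G_{yy}\le4+2/\beta$ for which the network (8) satisfies*

$$\mathbb P\Big(\mathcal A(K^{(L)})\le\tfrac1{10}\ \Big|\ \mathcal D\Big)\le C_\beta\exp\Big(\frac{Cn}{L_{\rm eff}}-c_\beta n_d\Big)$$

*on the matched inputs $(x_1,x_2,x_1,x_2)$. The constants $c_\beta,C_\beta>0$ depend only on $\beta$.*

The proof is in Appendix E. In this range of depths, Theorems 1 and 3 show that the least number of labels that can produce order-one anisotropy, over all skip patterns, is of order $n/L_{\rm eff}$. This is $n/L$ for linear networks and $n/L^{1/3}$ for ReLU.

For ReLU and $n/L^{1/3}\ll n_d\ll n$, the network (8) learns to give the two inputs different gains. By Theorem 2, a plain network of the same width and depth does not do so on the same data.

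## 5 Related work

Our starting point is [1], which builds on the perturbation theory of Yaida [4] and the kernel analysis of Aitchison [10]. Roberts, Yaida and Hanin [5] and Hanin [6] identified $L/n$ as the expansion parameter of critical networks. Our results are consistent with their cumulant calculations. They show that, for ReLU, the part of the kernel that breaks rotation invariance is governed by a smaller parameter.

Non-perturbative treatments of deep linear BNNs were given by Li and Sompolinsky [11] and Hanin and Zlokapa [12]. Bayesian inference with growing depth has been studied for shaped, weakly nonlinear activations by Hanin and Zlokapa [13] and Hanin and Jiang [14]. Fischer et al. [22] and Papagiannouli, Trevisan and Zitto [23] describe kernel adaptation through large deviations at fixed depth. Theorem 1 is a finite-size counterpart that is uniform in depth and connectivity. The use of many outputs to drive adaptation, as in Theorem 3, follows [10].

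The collapse of angles in plain ReLU networks is well known, at infinite width [15] and at finite width [16–18]. Martingale control of these angles appears in Buchanan, Gilboa and Wright [16], and Theorem 2 is in that tradition. Known remedies include nearly linear rectifiers [7, 19] and connections from the input to every layer, studied by Duvenaud et al. [9] following Neal [2]. The architecture (8) is of the latter type. Our contribution is the bound over all skip patterns and the proof that input connections of variance $1/L$ attain it.

Finally, Littwin, Galanti and Wolf [20] used sums over paths to study kernel fluctuations in residual and densely connected networks, and Hayou and Yang [21] proved that width and depth limits commute for suitably scaled residual networks. The path sum in Appendix A is the partition function of a directed polymer [26].

## 6 Conclusions

We have determined how much depth and skip connections can help a ReLU or leaky ReLU BNN to break the rotation symmetry of its kernels, for depths up to a constant fraction of the width. For ReLU, the best possible gain is the cube root of the depth, and it requires skip connections. Linear networks give a different answer on both counts.

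*Limitations.* Anisotropy measures changes in individual kernel entries. When $p$ is large, small entrywise changes can still affect predictions, so Corollary 1 is stated for a fixed dataset. Our results do not cover zero temperature, identity residual connections, normalization layers or weight sharing. Sharpness is proved only for equal widths, $C_1\le L\le n/C_1$, and tasks with many outputs. For ReLU, (6) remains informative for $L\ll n^{3/2}$, and we do not know the optimal bound at greater depths.

# Supplemental Information

## A Preliminary technical results

### A.1 The kernel map

The activation $\phi$ is positively homogeneous and $\sqrt2$-Lipschitz. For standard Gaussians $g_1,g_2$ with correlation $\rho=\cos\theta$, the arc-cosine formula [24] gives

$$\kappa(\rho):=\mathbb E\,\phi(g_1)\phi(g_2)=\rho+\frac\eta\pi(\sin\theta-\theta\cos\theta).$$

It follows that

$$\kappa'=1-\frac{\eta\theta}\pi,\qquad \kappa-\rho\kappa'=\frac{\eta\sin\theta}\pi,\qquad c\eta(1-\rho)^{3/2}\le\kappa-\rho\le C\eta(1-\rho)^{3/2}.\tag{A.1}$$

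Since $\kappa$ is convex, $\kappa(1)=1$ and $\kappa(-1)\le0$, we also have

$$1-\kappa(\rho)\ge(1-\rho)/2.\tag{A.2}$$

For a positive semidefinite (PSD) matrix $H$, write $q_{ij}=\sqrt{H_{ii}H_{jj}}$. If $h\sim N(0,H)$, then $F(H):=\mathbb E\,\phi(h)\phi(h)^\top$ has entries $q_{ij}\kappa(H_{ij}/q_{ij})$, read as zero when $q_{ij}=0$. In particular, $F$ preserves the diagonal. Define the *spread*

$$a(H)=\sum_{i<j}(q_{ij}-H_{ij})\ge0.$$

This is a concave function of $H$.

### A.2 Averages of subexponential variables

We use the following standard facts [25, Chapter 2]. The subexponential norm of a product is at most the product of the sub-Gaussian norms of its two factors. If $\bar X$ is the average of $n$ independent centered variables of subexponential norm at most $B$, then

$$\mathbb E\bar X^4\le\frac{CB^4}{n^2},\qquad \mathbb Ee^{t\bar X}\le e^{Ct^2B^2/n}\ \ (|t|\le cn/B),\qquad \mathbb P(|\bar X|>r)\le2e^{-cn\min(r^2/B^2,\,r/B)}.\tag{A.3}$$

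### A.3 Normalization and the path sum

By homogeneity, we may divide each $K^{(\ell)}$ by $m_\ell^2$, which leaves $\mathcal A$ unchanged. We do so for all hidden layers from now on, so that

$$H^{(\ell)}=\sum_jP_{\ell j}K^{(j)}\quad(\ell\le L),\qquad H^{(d)}=m_d^2\sum_jP_{dj}K^{(j)}.$$

For one input $x$, we have $K^{(j)}(x,x)=\omega_jH^{(j)}(x,x)$. Here the $\omega_j$ are independent, and $\omega_j$ is the average of $n_j$ independent copies of $\phi(g)^2$ with $g$ standard Gaussian. If $H^{(j)}(x,x)=0$, we draw $\omega_j$ afresh. Iterating gives

$$K^{(\ell)}(x,x)=\mathsf E\prod_{j\in\text{path}}\omega_j,\tag{A.4}$$

where $\mathsf E$ averages over the backward walk from $\ell$, and the product is over hidden layers. The weights satisfy $\mathbb E\omega_j=1$, $\operatorname{var}\omega_j\le C/n_j$ and $\mathbb E\omega_j^3\le1+C/n_j$.

## B Proof of Theorem 1

Fix the layer $\ell$ and the matched inputs. In B.1–B.4 all kernels are $4\times4$ matrices. Throughout this appendix we abbreviate $\Lambda=\Lambda_\ell$ and $\varepsilon=\varepsilon_\ell$. Since $\eta\le1$, every hidden layer $j$ on a path from $\ell$ has $n_j\ge1/\varepsilon$.

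### B.1 The effect of the nonlinearity

Let $S(H)=\sum_{i<j}H_{ij}$. If $H$ is PSD with trace one, then $|S(H)|\le3/2$ and $a(H)\le3$.

**Lemma 1.** *If $H$ is PSD with trace one, then*

$$|F(H)_{12}-F(H)_{34}|\le\mathcal A(H),\qquad S(F(H))\ge S(H)+c\eta\,a(H)^{3/2}.$$

*Proof.* Consider $(r,q)\mapsto q\kappa(r/q)$ on the convex cone $|r|\le q$. By (A.1), its partial derivatives are $1-\eta\theta/\pi$ and $\eta\sin\theta/\pi$. They are nonnegative and sum to at most one, so the function is 1-Lipschitz for the maximum norm. Both $q_{12}$ and $q_{34}$ lie between the smallest and largest diagonal entries of $H$. This proves the first claim.

Since $q_{ij}\le1$, (A.1) also gives $F(H)_{ij}-H_{ij}\ge c\eta(q_{ij}-H_{ij})^{3/2}$. Summing over the six pairs proves the second claim. ∎

### B.2 A convex potential

Let $\zeta_0\in\mathbb R$ and $\zeta\in\mathbb R^6$ have independent coordinates with a fixed smooth even density supported in $[-1,1]$. Define

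$$u(r,b)=\mathbb E\exp\max\{|r+\zeta_0|,\ \|b+\zeta\|_\infty+2\},\qquad r\in\mathbb R,\ b\in\mathbb R^6.$$

This function has four properties.

1. It is log-convex, because it is an average of log-convex functions.
2. With $N=\max(|r|,\|b\|_\infty)$, it satisfies $e^{N-1}\le u\le e^{N+3}$.
3. Its first and second derivatives are bounded by $Cu$. To see this, differentiate the density and note that the integrand varies by a factor of at most $e^2$ on its support.
4. If $|r'|\le\max(|r|,\|b\|_\infty)$, then $u(r',b)\le u(r,b)$. Indeed, $u$ is even and convex in $r$, and it is constant on $|r|\le\|b\|_\infty$.

For $0\le\gamma\le\lambda$ and symmetric $M$, put

$$U(M)=u\Big(\lambda(M_{12}-M_{34}),\ \big(\lambda(M_{ii}-M_{jj})\big)_{i<j}\Big)\,e^{-\gamma S(M)}.$$

Our potential on the PSD cone is

$$V(K)=\operatorname{tr}K\cdot U(K/\operatorname{tr}K),\qquad V(0)=0.$$

The function $U$ is log-convex, hence convex. Its perspective $V$ is therefore convex and homogeneous of degree one. Property 3 gives

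$$\|\nabla U\|\le C\lambda U,\qquad\|\nabla^2U\|\le C\lambda^2U.\tag{B.1}$$

Property 4 and Lemma 1 give, for PSD $H$ of trace one,

$$U(F(H))\le U(H)\exp\big(-c\gamma\eta\,a(H)^{3/2}\big).\tag{B.2}$$

### B.3 The effect of finite width

The next lemma shows that sampling noise is proportional to the spread, even when the spread is arbitrarily small.

**Lemma 2.** *There is an absolute $c_0\in(0,1]$ such that the following holds. Let $H$ be PSD with trace one, and let $K$ be the average of $n$ independent copies of $\phi(h)\phi(h)^\top$, where $h\sim N(0,H)$. If $0\le\gamma\le\lambda\le c_0n$, then*

$$\mathbb EV(K)\le U(F(H))\exp\big(C\lambda^2a(H)/n\big).$$

*Proof.* Write $F=F(H)$, $a=a(H)$, $Q=\operatorname{tr}K$ and $T=K-QF$. Then $\mathbb EQ=1$ and $\mathbb ET=0$. Expand $U(F+T/Q)$ to first order, bound the remainder using (B.1), and multiply by $Q$. The linear term has mean zero, so

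$$\mathbb EV(K)\le U(F)\Big(1+C\lambda^2\,\mathbb E\Big[\frac{\|T\|^2}{Q}e^{C\lambda\|T\|/Q}\Big]\Big).\tag{B.3}$$

On $Q=0$ we have $T=0$, and the integrand is read as zero.

To estimate $T$, let $e=(\sqrt{H_{ii}})_i$, a unit vector. Let $k$ index its largest coordinate, and put $g=h_k/e_k$. Then

$$\mathbb E\|h-ge\|^2=2\sum_i\frac{e_i}{e_k}(q_{ik}-H_{ik})\le2a.$$

Let $z=\phi(h)$, and let $z_\perp$ be its component orthogonal to $e$. Since $\phi(ge)=\phi(g)e$, we have $\|z_\perp\|\le\sqrt2\|h-ge\|$. Thus $\|z_\perp\|$ has sub-Gaussian norm at most $C\sqrt a$, while $\|z\|$ has sub-Gaussian norm at most $C$.

Next,

$$\big\|zz^\top-\|z\|^2ee^\top\big\|=\sqrt2\,\|z\|\,\|z_\perp\|.$$

Taking expectations gives $\|F-ee^\top\|\le C\sqrt a$. Consequently

$$\big\|zz^\top-\|z\|^2F\big\|\le C\|z\|\,w,\qquad w:=\|z_\perp\|+\sqrt a\,\|z\|,\tag{B.4}$$

and $w$ has sub-Gaussian norm at most $C\sqrt a$. Each entry of $T$ is therefore an average of $n$ independent centered variables of subexponential norm at most $C\sqrt a$.

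We split the expectation in (B.3) at $Q=1/2$. By (A.3), applied to the sixteen entries of $T$, the part with $Q\ge1/2$ is at most

$$2\big(\mathbb E\|T\|^4\big)^{1/2}\big(\mathbb Ee^{C\lambda\|T\|}\big)^{1/2}\le\frac{Ca}ne^{C\lambda^2a/n},$$

provided that $c_0$ is small.

For the other part, note that $\|T\|/Q\le2$, because $K/Q$ and $F$ are PSD with trace one. By (B.4) and Cauchy–Schwarz, $\|T\|^2/Q\le Cn^{-1}\sum_iw_i^2$, and the right side has $L^2$ norm at most $Ca$. Also $\mathbb P(Q<1/2)\le2e^{-cn}$ by (A.3). The part with $Q<1/2$ is thus at most $Ca\,e^{C\lambda-cn}$, which is at most $Ca/n$ for small $c_0$.

Substituting into (B.3) and using $1+xe^x\le e^{2x}$ completes the proof. ∎

### B.4 Propagation through the network

Let $0<\lambda\le c_0/\varepsilon$ and choose $\gamma=\lambda^2\varepsilon$. Then $\gamma\le\lambda$, and Lemma 2 applies to every hidden layer $j$ on a path from $\ell$. Combining it with (B.2), homogeneity and convexity,

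$$\mathbb E\big[V(K^{(j)})\mid\text{earlier layers}\big]\le e^{b_j}V(H^{(j)})\le e^{b_j}\sum_iP_{ji}V(K^{(i)}),$$

where

$$b_j=\sup_{0\le a\le3}\Big(\frac{C\lambda^2a}{n_j}-c\gamma\eta a^{3/2}\Big)\le C\min\Big\{\frac{\lambda^2}{n_j},\ \frac{\lambda^6}{\gamma^2\eta^2n_j^3}\Big\}.$$

Along any path, $\sum_jb_j\le C\lambda^2\varepsilon$. If $\varepsilon=\Lambda$, this follows from the first bound on $b_j$. Otherwise the second gives $\sum_jb_j\le C\lambda^6\varepsilon^3/\gamma^2=C\lambda^2\varepsilon$.

The input and bias kernels have trace four and zero anisotropy, so their potentials are at most $Ce^{2\gamma}$. Induction over the layers now gives $\mathbb EV(K^{(\ell)})\le Ce^{C\lambda^2\varepsilon}$. By property 2,

$$\mathbb E\big[\operatorname{tr}K^{(\ell)}\,e^{\lambda\mathcal A(K^{(\ell)})}\big]\le Ce^{C\lambda^2\varepsilon}.$$

For $t\in(0,1]$, take $\lambda=ct/\varepsilon$ with $c$ small. Markov's inequality yields

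$$\mathbb E\big[\operatorname{tr}K^{(\ell)}\,\mathbf 1\{\mathcal A(K^{(\ell)})>t\}\big]\le Ce^{-ct^2/\varepsilon}.\tag{B.5}$$

### B.5 Removing the trace

Let $Z=K^{(\ell)}(x_1,x_1)$, as given by (A.4). Call a path *good* if all its weights satisfy $\omega_j\ge1/2$, and let $G$ be the probability that the walk takes a good path. Since $n_j\ge1/\varepsilon$, (A.3) gives $\mathbb P(\omega_j<1/2)\le Cn_j^{-1}e^{-c/\varepsilon}$. Hence

$$\mathbb P(G<1/2)\le2\,\mathbb E(1-G)\le C\Lambda e^{-c/\varepsilon}.$$

By Cauchy–Schwarz, $G^2\le ZZ'$, where $Z'=\mathsf E[\mathbf 1_{\rm good}\prod_j\omega_j^{-1}]$. The elementary inequality

$$\omega^{-1}\mathbf 1\{\omega\ge1/2\}\le2-\omega+2(\omega-1)^2$$

and independence give $\mathbb EZ'\le e^{C\Lambda}$. Therefore, for $r>0$,

$$\mathbb P(Z<r)\le C\Lambda e^{-c/\varepsilon}+4re^{C\Lambda}.$$

Since $\operatorname{tr}K^{(\ell)}\ge Z$, (B.5) implies $\mathbb P(\mathcal A>t)\le\mathbb P(Z<r)+Cr^{-1}e^{-ct^2/\varepsilon}$. Choosing $r=e^{-ct^2/(2\varepsilon)}$ and adjusting constants,

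$$\mathbb P\big(\mathcal A(K^{(\ell)})>t\big)\le C\exp(C\Lambda-ct^2/\varepsilon).\tag{B.6}$$

### B.6 Passing to the posterior

Let $H$ be the matrix of $H^{(d)}$ on the training inputs. After the readout weights are integrated out, the posterior has density $\mathcal L(H)/\mathbb E\mathcal L(H)$ with respect to the prior, where

$$\mathcal L(H)=\det(I+\beta H)^{-n_d/2}\exp\Big(-\frac\beta2\operatorname{tr}\big[Y^\top(I+\beta H)^{-1}Y\big]\Big)\le1.\tag{B.7}$$

Hadamard's and Jensen's inequalities give $\mathbb E\log\det(I+\beta H)\le p\log(1+\beta m_d^2)$. Thus $\log\mathbb E\mathcal L\ge\mathbb E\log\mathcal L\ge-\mathcal N$. The posterior density is at most $e^{\mathcal N}$, and (B.6) implies (6).

Integrating (B.6) gives $\mathbb E\exp(c\mathcal A^2/\varepsilon)\le Ce^{C\Lambda}$ for a smaller $c$. The entropy inequality $\mathbb E_\nu X\le\mathrm{KL}(\nu\|\mathbb P)+\log\mathbb Ee^X$ then gives (7). ∎

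## C Results for a fixed dataset

### C.1 Proof of Corollary 1

For any rotation $R$, the inputs $(x,x',Rx,Rx')$ are matched. On them, a hidden kernel $K$ satisfies

$$|K(x,x')-K(Rx,Rx')|\le\mathcal A\operatorname{tr}K.$$

Integrating (B.5) gives $\mathbb E[\mathcal A\operatorname{tr}K]\le C\sqrt\varepsilon$ and $\mathbb E[\mathcal A^4\operatorname{tr}K]\le C\varepsilon^2$. Jensen's inequality in (A.4) gives $\mathbb E(\operatorname{tr}K)^3\le Ce^{C\Lambda}$. By Cauchy–Schwarz, $\mathbb E[\mathcal A^2(\operatorname{tr}K)^2]\le Ce^{C\Lambda}\varepsilon$. Averaging over $R$,

$$\mathbb E|(K-\bar K)(x,x')|\le C\sqrt\varepsilon,\qquad\mathbb E|(K-\bar K)(x,x')|^2\le Ce^{C\Lambda}\varepsilon.\tag{C.1}$$

The same bounds hold for $H^{(d)}/m_d^2$, which is a convex combination of hidden, input and bias kernels.

(a) Given the readout covariance $H$ on the training and test inputs, the noisy labels have a Gaussian density $\varpi_H(Y,y)$ with covariance $\Sigma=(H+\beta^{-1}I)\otimes I$. Since $\Sigma\succeq\beta^{-1}I$, the gradient of this density in $H$ is bounded by $C'$ times the density of $N(0,2\Sigma)$. The marginal of the latter at $Y$ is at most $C'$. Hence

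$$\int|\varpi_H(Y,y)-\varpi_{\bar H}(Y,y)|\,dy\le C'\|H-\bar H\|.$$

Take expectations and use (C.1). By the argument of B.6, both models give $Y$ a marginal density of at least $(\beta/2\pi)^{pn_d/2}e^{-\mathcal N}$. Normalizing proves (a).

(b) Rotating all input weight matrices by the same $R$ preserves the prior and leaves $\bar H$ unchanged. Therefore $\mathbb E[(K-\bar K)(x,x')\,\mathcal L(\bar H)]=0$, and

$$\langle(K-\bar K)(x,x')\rangle=\frac{\mathbb E\big[(K-\bar K)(x,x')\,(\mathcal L(H)-\mathcal L(\bar H))\big]}{\mathbb E\mathcal L(H)}.$$

The function $\mathcal L$ is $C'$-Lipschitz on the PSD cone. Cauchy–Schwarz and (C.1) prove (b), once the factor $m_\ell^2$ is restored. ∎

### C.2 Proof of Proposition 1

Put $\xi_j=K^{(j)}-H^{(j)}$ on the training inputs. Unrolling the recursion gives

$$K^{(\ell)}=G_{xx}+\sum_j\pi_\ell(j)\xi_j,\qquad m_d^{-2}H^{(d)}=G_{xx}+\sum_j\pi_d(j)\xi_j,$$

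with sums over hidden layers. In a linear network the $\xi_j$ are martingale differences. By induction, each of their $L^k$ norms is $O(n^{-1/2})$. The Gaussian fourth-moment formula gives

$$\mathbb E[(\xi_j)_{\mu\nu}(\xi_j)_{\rho\lambda}]=\frac{[G_{xx}]_{\mu\rho}[G_{xx}]_{\nu\lambda}+[G_{xx}]_{\mu\lambda}[G_{xx}]_{\nu\rho}}{n_j}+O(n^{-2}).$$

The map $M\mapsto\mathcal L(m_d^2M)$ has bounded second derivatives on the PSD cone. Its logarithmic gradient at $G_{xx}$ is $\frac{n_d}2\Gamma^{-1}(m_d^{-2}G_{yy}-\Gamma)\Gamma^{-1}$. Insert its first-order expansion into

$$\langle K^{(\ell)}\rangle-G_{xx}=\frac{\mathbb E[(K^{(\ell)}-G_{xx})\mathcal L]}{\mathbb E\mathcal L}.$$

Cross terms between different layers vanish, and the remainder is $O(n^{-3/2})$. ∎

## D Proof of Theorem 2

We first bound the sum of squared angles. Fix two of the inputs, let $\rho_j$ be their correlation in $H^{(j)}=K^{(j-1)}$, and put $\chi_j=\sqrt{1-\rho_j}$. In layer $j$, write $(g_{1i},g_{2i})$ for their standardized preactivations, and set

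$$\omega_k=\frac1n\sum_i\phi(g_{ki})^2\quad(k=1,2),\qquad D=\frac1n\sum_i\big(\phi(g_{1i})-\phi(g_{2i})\big)^2.\tag{D.1}$$

Conditionally on earlier layers, $\mathbb ED=2\tilde\chi_j^2$, where $\tilde\chi_j=\sqrt{1-\kappa(\rho_j)}$. By (A.1) with $\eta=1$, we have $\tilde\chi_j\le\chi_j-c_1\chi_j^2$ for an absolute $c_1>0$.

If $\chi_j=0$, all later $\chi$ vanish. Otherwise put $\hat D=D/\mathbb ED$. By (A.2) and the Lipschitz property of $\phi$, each of $\hat D,\omega_1,\omega_2$ is an average of $n$ independent variables with mean one and subexponential norm at most $C$. With probability at least $1-6Le^{-cn}$, all three lie in $[1/2,3/2]$ at every layer. We stop the process if this fails.

A direct calculation gives

$$\chi_{j+1}^2=\frac{D-(\sqrt{\omega_1}-\sqrt{\omega_2})^2}{2\sqrt{\omega_1\omega_2}}\le\tilde\chi_j^2\,\frac{\hat D}{\sqrt{\omega_1\omega_2}}.$$

Let $\xi_j$ be a fixed smooth, compactly supported function of $(\hat D,\omega_1,\omega_2)$ that equals $\hat D^{1/2}(\omega_1\omega_2)^{-1/4}-1$ on $[1/2,3/2]^3$. By (A.3) and boundedness, its conditional sub-Gaussian norm is at most $C/\sqrt n$. By Taylor expansion, its conditional mean is $O(1/n)$. Let $\xi_j'$ be its conditionally centered version.

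Before stopping, $\chi_{j+1}\le\chi_j-c_1\chi_j^2+\tilde\chi_j\xi_j$. Summing and using $L\le n$,

$$c_1\sum_j\chi_j^2\le C+\sum_j\tilde\chi_j\xi_j'.$$

For each $v>0$, the process $\exp(v\sum_j\tilde\chi_j\xi_j'-Cv^2\sum_j\chi_j^2/n)$ is a supermartingale. Take $v=c_1n/(2C)$. Except with probability $e^{-v}$, we get $\sum_j\tilde\chi_j\xi_j'\le1+\frac{c_1}2\sum_j\chi_j^2$, and hence $\sum_j\chi_j^2\le C$.

Now return to the four matched inputs. Let $A_\ell=\sum_{j\le\ell}a(H^{(j)}/\operatorname{tr}H^{(j)})$, omitting terms with $H^{(j)}=0$. Each term is at most the sum of $\chi_j^2$ over the six pairs. Thus $\mathbb P(A_\ell>C_2)\le Ce^{-cn}$ for an absolute $C_2$.

Take $\gamma=0$ in the potential. By Lemma 2 and (B.2), $V(K^{(\ell)})e^{-C\lambda^2A_\ell/n}$ is a supermartingale for $\lambda\le c_0n$. Choosing $\lambda=ctn$ gives

$$\mathbb E\big[\operatorname{tr}K^{(\ell)}\,\mathbf 1\{\mathcal A(K^{(\ell)})>t,\ A_\ell\le C_2\}\big]\le Ce^{-ct^2n}.$$

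The arguments of B.5 and B.6, with $1/n$ in place of $\varepsilon$ and $\Lambda\le1$, complete the proof. ∎

## E Proof of Theorem 3

Here kernels are $2\times2$ matrices on $x_1,x_2$, and $K^{(0)}=I$. We show that the compact set

$$\mathcal C=\{K\succeq0:\ 1.8\le K_{11}\le2.1,\ K_{22}\le1.1\}$$

has prior probability

$$\mathbb P(K^{(L)}\in\mathcal C)\ge e^{-Cn/L_{\rm eff}}.\tag{E.1}$$

We then choose labels that favor a point of $\mathcal C$.

Put $\delta=1/L$ and $b=c_2L_{\rm eff}/L$. The small absolute constant $c_2$ is fixed in E.2, and $C_1$ is taken large afterwards. By (5),

$$\eta b^{3/2}\le c_2^{3/2}\delta,\qquad Lb\ge c_2L^{1/3}.\tag{E.2}$$

### E.1 A change of measure

Call $H$ *regular* if its diagonal entries lie in $[1/4,3]$, its correlation satisfies $\rho\ge-1/2$, and $a(H)\ge b/8$. The last condition implies $1-\rho\ge b/24$. The matrix $H^{(1)}=I$ is regular.

For $\rho\ge-1/2$, we have

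$$v(\rho):=\mathbb E|\phi(g_1)^2-\phi(g_2)^2|\ge c\sqrt{1-\rho}.$$

To see this, write $g_{1,2}=\sqrt{(1+\rho)/2}\,X\pm\sqrt{(1-\rho)/2}\,X'$ with independent standard Gaussians. On the event $X\ge4$, $1/2\le X'\le1$, both $g_1$ and $g_2$ are positive and $g_1^2-g_2^2\ge\sqrt{1-\rho}$.

Define a law $\tilde{\mathbb P}$ on the preactivations at $x_1,x_2$, layer by layer. As long as $H^{(1)},\dots,H^{(\ell)}$ are regular, draw the standardized preactivations of each neuron in layer $\ell$ independently, with density

$$1+\tau\operatorname{sign}\big(\phi(g_1)^2-\phi(g_2)^2\big),\qquad\tau=2\delta/v(\rho),$$

relative to their Gaussian law. From the first irregular layer onward, use the prior.

We have $\tau^2\le C\delta^2/b$, which is at most one for large $C_1$ by (E.2). The sign is odd under exchange of $g_1$ and $g_2$. So the expression is a probability density, and every symmetric function of $(g_1,g_2)$ keeps its law. Moreover,

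$$\tilde{\mathbb E}\phi(g_1)^2=1+\delta,\qquad\tilde{\mathbb E}\phi(g_2)^2=1-\delta.$$

Each neuron contributes at most $\tau^2$ to the relative entropy. Therefore

$$\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le CnL\delta^2/b\le Cn/L_{\rm eff}.\tag{E.3}$$

### E.2 The tilted network reaches $\mathcal C$

For a tilted layer $\ell$, use the notation (D.1) and define

$$\xi_\ell=K^{(\ell)}-\tilde{\mathbb E}[K^{(\ell)}\mid\text{past}],\qquad N_\ell=\frac{D-2(1-\kappa(\rho))}{2(1-\rho)},\qquad R_\ell=\frac{(\sqrt{\omega_1}-\sqrt{\omega_2})^2}{2(1-\rho)}.$$

Set all three to zero in untilted layers. In a tilted layer, $a(K^{(\ell)})=\frac12q_{12}[D-(\sqrt{\omega_1}-\sqrt{\omega_2})^2]$, where $q_{12}$ is computed from $H^{(\ell)}$. Hence

$$a(K^{(\ell)})=a(F(H^{(\ell)}))+a(H^{(\ell)})(N_\ell-R_\ell).\tag{E.4}$$

Both $\xi_\ell$ and $N_\ell$ are martingale differences under $\tilde{\mathbb P}$. Their conditional second moments are at most $C/n$, since the density of each neuron is at most two.

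To bound $R_\ell$, note that $\omega_1-\omega_2$ has conditional mean $2\delta$ and variance at most $C(1-\rho)/n$. On $\omega_1\ge1/2$, use $(\sqrt{\omega_1}-\sqrt{\omega_2})^2\le2(\omega_1-\omega_2)^2$. The complement has probability at most $2e^{-cn}$. There we bound the same quantity by $D$, whose $L^2$ norm is at most $C(1-\rho)$. This gives

$$\tilde{\mathbb E}R_\ell\le C(1/n+\delta^2/b).$$

For large $C_1$, both $L/n$ and $1/(Lb)$ are small, and $\delta\le1/10$. By Kolmogorov's and Markov's inequalities, the following then hold together with $\tilde{\mathbb P}$-probability at least $1/2$:

- the sums of $\xi_\ell$ and of $N_\ell$ over every interval of layers have norm at most $10^{-2}$;
- $\sum_\ell N_\ell^2\le10^{-4}$ and $\sum_\ell R_\ell\le10^{-2}$.

On this event, we show by induction that every $H^{(\ell)}$ is regular. Suppose that this holds through layer $\ell$.

*Matrix entries.* For $j\le\ell$,

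$$\begin{aligned}K^{(j)}_{11}&=(1-\delta^2)K^{(j-1)}_{11}+\delta(1+\delta)+(\xi_j)_{11},\\ K^{(j)}_{22}&=(1-\delta)^2K^{(j-1)}_{22}+\delta(1-\delta)+(\xi_j)_{22},\\ K^{(j)}_{12}&\ge(1-\delta)K^{(j-1)}_{12}+(\xi_j)_{12}.\end{aligned}$$

The multipliers lie in $[0,1]$, so summation by parts bounds each accumulated noise term by $10^{-2}$. Without noise, the first recursion stays in $[1,2]$ and reaches at least $2-\delta$ at step $L$. The second stays in $[1/3,1]$, and the third stays nonnegative. Thus $H^{(\ell+1)}$ satisfies the first two regularity conditions.

*Spread.* Write $a_j=a(H^{(j)})$. Concavity and $a(I)=1$ give

$$a_{j+1}\ge(1-\delta)\,a(K^{(j)})+\delta.$$

By (A.1) and (A.2), a regular layer satisfies

$$a(F(H^{(j)}))\ge\max\{a_j/2,\ a_j-C_3\eta a_j^{3/2}\},$$

where $C_3$ does not depend on $c_2$. Using (E.2), fix $c_2\le1/2$ so that $C_3\eta b^{3/2}\le\delta/2$. Then (E.4) gives

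$$a_{j+1}\ge\begin{cases}b/4,&a_j\ge b,\\ a_j\big(1+(1-\delta)(N_j-R_j)\big),&a_j<b.\end{cases}$$

Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the product of the factors in the second line over any interval is at least $1/2$. We have $a_1=1\ge b$. Starting from the last $j\le\ell$ with $a_j\ge b$, we obtain $a_{\ell+1}\ge b/8$. This completes the induction.

The entry bounds at $\ell=L$ show that $\tilde{\mathbb P}(K^{(L)}\in\mathcal C)\ge1/2$. For any event $E$,

$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\ge\tilde{\mathbb P}(E)\log\frac1{\mathbb P(E)}-\log2.$$

Together with (E.3) and $L_{\rm eff}\le n$, this proves (E.1).

### E.3 Choosing the labels

On the inputs $(x_1,x_2,x_1,x_2)$, the anisotropy is $|K_{11}-K_{22}|/[2(K_{11}+K_{22})]$. It exceeds $0.12$ on $\mathcal C$. Hence $\mathcal C$ is disjoint from the closed cone $\mathcal I=\{K\succeq0:\mathcal A\le1/10\}$.

Define

$$J(K_*,K)=\mathrm{KL}\big(N(0,K_*+\beta^{-1}I)\,\big\|\,N(0,K+\beta^{-1}I)\big).$$

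This function is continuous and vanishes only at $K=K_*$. It tends to infinity with $\|K\|$, uniformly over $K_*\in\mathcal C$. Therefore $J\ge2c_\beta$ on $\mathcal C\times\mathcal I$ for some $c_\beta>0$.

Cover $\mathcal C$ by finitely many sets $\{K:J(K_*,K)<c_\beta\}$ with centers $K_*\in\mathcal C$. Their number $C_\beta$ depends only on $\beta$. By (E.1), one of them contains $K^{(L)}$ with prior probability at least $C_\beta^{-1}e^{-Cn/L_{\rm eff}}$.

Take its center $K_*$, and choose labels with $G_{yy}=K_*+\beta^{-1}I$. This is possible because $n_d\ge2$, and it gives $\operatorname{tr}G_{yy}\le4+2/\beta$. The likelihood (B.7) is now proportional to $\exp(-n_dJ(K_*,K^{(L)}))$. Consequently

$$\mathbb P(K^{(L)}\in\mathcal I\mid\mathcal D)\le\frac{e^{-2c_\beta n_d}}{C_\beta^{-1}e^{-Cn/L_{\rm eff}}\,e^{-c_\beta n_d}}=C_\beta\exp\Big(\frac{Cn}{L_{\rm eff}}-c_\beta n_d\Big).\qquad∎$$
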